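# Which instances of the Ramon–Bruynooghe framework are distances?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ramon and Bruynooghe compare first-order objects by minimising over a class of relations between their atoms and over a class of substitutions. They obtain a distance from matchings and renamings. This paper asks which other choices the triangle inequality permits. In the Manhattan scheme it forces matchings, and we list all the resulting distances. In the Euclidean scheme, and for every exponent $p>1$, it does not. We determine exactly which irredundant relations can occur, and show that together they define a new distance below the matching distance. We also characterise the convex penalties for many-to-one pairs that give distances, all computable in polynomial time. Finally, only renamings can be used on sets of atoms. On multisets, variables can also be identified, but only at a price that is at most logarithmic.

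**Keywords:** distances, point sets, triangle inequality, first order logic.

# 1 Introduction

Clustering and instance based learning on structured data require a distance between finite sets of points or atoms. A common construction relates the elements of the two sets, adds up the distances between related elements, and charges a penalty for each element left out. Ramon and Bruynooghe [11] made the class of admitted relations a parameter of this construction. For clauses they added a second parameter, a class of substitutions with a cost function.

Only isolated values of these parameters have been settled. Eiter and Mannila [3] showed that surjections, fair surjections and linkings violate the triangle inequality. Matchings satisfy it [11, 12], also when $p$-th powers of the distances are added. The resulting distance is now known as GOSPA [10] or the transport–transform metric [8], and is a relative of OSPA [13]. As for string edit distance [15], the usual proofs compose one-to-one correspondences.

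One-to-one correspondences have a drawback. When an element of one set appears as two nearby elements of the other, the second is charged as if it were unrelated. Known remedies change the construction. They use distances inside one object [3, 14] or real-valued masses [6, 11], or they settle for a relaxed triangle inequality [5]. We know of no result that says whether such a change is necessary. For substitutions, too, the results of [4, 11] give only sufficient conditions. Necessary conditions have been studied for a different ingredient of [11], the normalised symmetric difference [2].

In this paper we ask which instances of the framework are distances. The answer depends on the exponent $p$. For $p=1$ only matchings are possible. For $p>1$, put $q=p/(p-1)$. A relation without redundant pairs can be used in a distance if and only if, on each of its two sides,

$$\sum_v \big(\deg(v)^q-\deg(v)\big)\;\le\;\text{the total number of unrelated elements.}$$

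Moreover, all these relations can be admitted at once. So in the Euclidean scheme a single point can be related to $\lfloor\sqrt n\rfloor$ points of an $n$-point set, and to no more.

Section 2 fixes the notation. Section 3 treats the Manhattan scheme. Section 4 treats $p>1$ and gives a family of many-to-one distances that are computable in polynomial time. Section 5 deals with substitutions, and section 6 lists what remains open.

# 2 Preliminaries

Fix $1\le p<\infty$. Points carry a *ground distance* $d$ bounded by $M$, and an unrelated point costs $M^p/2$. In sections 2–4 we choose the unit of length so that $M^p=2$. The penalty is then 1.

We view a relation $r\subseteq A\times B$ between finite sets as a bipartite graph on disjoint copies of $A$ and $B$. We write $\deg_r(v)$ for the degree of $v$, and

$$i(r)=\#\{v:\deg_r(v)=0\},\qquad \operatorname{len}(r)=\sum_{(x,y)\in r}d(x,y)^p .$$

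**Definition 1 (instance)** *An instance $\beta$ assigns to all finite sets $A,B$ a nonempty class $m^\beta(A,B)$ of relations. These classes are preserved by inverting relations and by applying bijections to $A$ and to $B$. We put*

$$d^\beta(A,B)^p=\min_{r\in m^\beta(A,B)}\big(\operatorname{len}(r)+i(r)\big).$$

*The instance is sound if $d^\beta$ is a distance for every ground distance bounded by $M$.*

The cases $p=1$ and $p=2$ are the Manhattan and Euclidean schemes of [11]. The class of all matchings gives the matching distance $d^m$.

**Definition 2 (star forest, tidy instance)** *A pair of a relation is redundant if both its ends have degree at least 2. A relation without redundant pairs is a star forest. An instance is tidy if removing a redundant pair from an admitted relation leaves an admitted relation.*

Each component of a star forest is a single point, a single pair, or a centre with at least two leaves. Matchings, surjections, fair surjections and linkings all give tidy instances.

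We use two facts about a sound instance.

- It admits all bijections, because $d^\beta(A,A)=0$ can only be attained by the identity.
- Its triangle inequality still holds when distinct points are at ground distance 0. To see this, replace $d$ by $(1-\delta)d+\delta M$ on distinct points and let $\delta\to0$.

In counterexamples we may therefore place several points at one location.

# 3 Manhattan distances between sets of points

**Theorem 1** *Let $p=1$. An instance $\beta$ is sound if and only if there is an integer function $k$, with $0\le k(a,b)\le\min(a,b)$, such that*

1. *for every ground distance, $d^\beta(A,B)$ is the least cost of a matching with $k(\#A,\#B)$ pairs;*
2. *$\rho(a,b)=a+b-2k(a,b)$ is a distance on $\{0,1,2,\dots\}$.*

PROOF: Let $\beta$ be sound. Suppose that for some $A$, $B$ and $d$ no admitted matching is optimal. The costs of different relations are different affine functions of $d$. After a small perturbation we may therefore assume that $0<d<M$ on distinct points of the disjoint union, and that there is a unique optimal relation $r$, which is not a matching.

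Say $x\in A$ has degree $l\ge2$. Add a point $x'$ with $d(x',z)=d(x,z)+h$ for every old point $z$, and let $A'$ be $A$ with $x$ replaced by $x'$. For small $h>0$ the copy of $r$ remains optimal. Hence

$$d^\beta(A',B)=d^\beta(A,B)+lh,\qquad d^\beta(A',A)\le h,$$

which contradicts the triangle inequality.

So some admitted matching is always optimal. Let $k(a,b)$ be the largest size of an admitted matching. All matchings of this size are admitted. Adding a pair to a matching does not increase its cost, since $d\le2$. This gives 1. Placing all points at one location gives 2.

Conversely, assume 1 and 2. Only the triangle inequality needs an argument. Let $A,B,C$ have sizes $a,b,c$, and let $r$ and $s$ be optimal matchings as in 1. Their composition has at least $j=k(a,b)+k(b,c)-b$ pairs, and condition 2 says that $j\le k(a,c)$. Keep $\max(j,0)$ of these pairs and extend them to a matching with $k(a,c)$ pairs. Its cost is at most

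$$\operatorname{len}(r)+\operatorname{len}(s)+a+c-2j=d^\beta(A,B)+d^\beta(B,C).\qquad\square$$

In particular, $d^m$ is the least distance in the Manhattan scheme. The first step of the proof did not use the form of the penalty. Charging a many-to-one relation any other amount that is independent of $d$ therefore cannot help, unless the relation is then never needed.

# 4 Distances between sets of points for higher exponents

In this section $p>1$ and $q=p/(p-1)$. We put

$$Q(k)=k^q-k,\qquad \kappa=1-2^{1-q}=\frac{Q(2)}{Q(2)+2}.$$

We have $Q(0)=Q(1)=0$. The function $Q$ is convex, so it increases for $k\ge1$ and satisfies $Q(k)\ge(k-1)Q(2)$ for integers $k\ge1$.

**Definition 3 (balanced relation)** *A relation $r\subseteq A\times B$ is balanced if*

$$\sum_{x\in A}Q(\deg_r x)\le i(r)\qquad\text{and}\qquad\sum_{y\in B}Q(\deg_r y)\le i(r).$$

*The measure defined by the class of all balanced relations is denoted $d^*$.*

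This class is tidy and contains all matchings.

**Theorem 2** *Every star forest admitted by a sound instance is balanced.*

PROOF: Let $r$ be such a star forest. Let $S$ be the set of points $x\in A$ of degree $k_x\ge2$, and assume $S\neq\emptyset$. Place each component of $r$, including each single point, in its own copy of $[0,1]$. Different copies are at distance $M$. Put each $x\in S$ at a position $h_x$, and all other points at 0. Call the resulting first set $A_h$. We claim that

$$d^\beta(A_h,B)^p=i(r)+\sum_{x\in S}k_xh_x^p .\tag{1}$$

The relation $r$ has this cost. For the lower bound, assign the charge 1 to each point isolated in $r$, the charge $h_x^p$ to each leaf of $x\in S$, and 0 to all other points. A pair joining two copies costs 2, and a pair inside the copy of $x\in S$ costs $h_x^p$. So every pair costs at least the sum of the charges of its ends. An unrelated point costs at least its charge. Every relation therefore costs at least the total charge, which proves (1).

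Since bijections are admitted, $d^\beta(A_h,A_{h'})\le\|h-h'\|_p$. Let $D$ be the value of $d^\beta(A_h,B)$ at $h=(1,\dots,1)$. Differentiate there in the direction $(-k_x^{q-1})_{x\in S}$. The triangle inequality gives

$$D^{1-p}\sum_{x\in S} k_x^q\le\Big(\sum_{x\in S} k_x^q\Big)^{1/p}.$$

Hence $\sum k_x^q\le D^p=i(r)+\sum k_x$. This is the condition for $A$, and the one for $B$ follows by symmetry. $\square$

**Two inequalities.** The composition of two balanced relations need not be balanced, so the converse of theorem 2 needs a different argument from that of theorem 1. For $0<\lambda\le1/2$, put $\mu=\lambda^{1-p}$ and $\nu=(1-\lambda)^{1-p}$. By convexity,

$$(u+v)^p\le\mu u^p+\nu v^p\qquad(u,v\ge0),\tag{2}$$

with equality when $\lambda=u/(u+v)$. Our first lemma pays for deleting the centre of a star, and the second pays for moving it.

**Lemma 1** *For every integer $l\ge0$ we have $l\le\mu\kappa+(\nu-1)Q(l)$.*

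PROOF: The case $l=0$ is trivial. Put $\alpha=p-1$, so that $q-1=1/\alpha$ and $\mu\ge2^\alpha$.

For $l=1$ it suffices to show $2^\alpha(1-2^{-1/\alpha})\ge1$, which is equivalent to $(2^\alpha-1)(2^{1/\alpha}-1)\ge1$. This follows from the Cauchy–Schwarz inequality:

$$\sum_{n\ge1}\frac{(\alpha\ln2)^n}{n!}\cdot\sum_{n\ge1}\frac{(\alpha^{-1}\ln2)^n}{n!}\ge\Big(\sum_{n\ge1}\frac{(\ln2)^n}{n!}\Big)^2=1 .$$

For $l\ge2$ it suffices to show $l^{q/p}\le\kappa^{1/p}+Q(l)^{1/p}$, because (2) then gives $l+Q(l)\le\mu\kappa+\nu Q(l)$. With $x=l^{1-q}$, the required inequality reads

$$\frac{1-(1-x)^{1/p}}{x}\le\kappa^{1/p}.$$

The numerator is convex and vanishes at 0, so the left side increases with $x$. We may therefore take $l=2$. Then $\kappa=1-x$, and the inequality becomes $(1+x)^\alpha(1-x^2)\ge1$. Since $\alpha=\ln2/\ln(1/x)$, this is

$$\ln2\cdot\ln(1+x)\ \ge\ \ln\frac1x\cdot\ln\frac1{1-x^2}.$$

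Apply $\ln(1/y)\le(1-y)/\sqrt y$ at $y=x^2$ and at $y=1-x^2$. This bounds the right side by $\frac x2\sqrt{1-x^2}$. The left side is at least $\ln2\cdot2x/(2+x)$. Finally, $(2+x)\sqrt{1-x^2}\le\frac52<4\ln2$. $\square$

**Lemma 2** *Let $l\ge1$, and let $\psi(1),\dots,\psi(l)\ge0$ satisfy*

$$Q(k)\big(1-\psi(k)+\psi(k-1)\big)\le\psi(k)\qquad(2\le k\le l).$$

*For all $a,b_1,\dots,b_l\ge0$ there is a nonempty $J\subseteq\{1,\dots,l\}$ with*

$$\sum_{j\in J}(a+b_j)^p+(l-\#J)+\psi(\#J)\le\mu a^p+\nu\Big(\sum_{j=1}^lb_j^p+\psi(l)\Big).$$

PROOF: Let $F_J(h)$ be the left side with $a$ replaced by $h$, and let $F=\min_JF_J$. Fix $h>0$ and a minimising $J$. Put $k=\#J$ and $u_j=h+b_j$.

If $k\ge2$, comparing $J$ with $J\setminus\{j\}$ gives $u_j^p\le\varepsilon$, where $\varepsilon=1-\psi(k)+\psi(k-1)$. By Hölder's inequality,

$$\Big(\sum_{j\in J}u_j^{p-1}\Big)^q\le k^{q-1}\sum_{j\in J}u_j^p\le\sum_{j\in J}u_j^p+Q(k)\varepsilon\le F(h).$$

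For $k=1$ the outer inequality is immediate. It says that $F_J^{1/p}$ has derivative at most 1 at $h$.

So the continuous function $F^{1/p}$ has upper right derivative at most 1 for every $h>0$. Hence $F(a)^{1/p}\le a+F(0)^{1/p}$. Now use $F(0)\le\sum b_j^p+\psi(l)$ and (2). $\square$

**Composing two star forests.** Let $r\subseteq A\times B$ and $s\subseteq B\times C$ be star forests. Keep one pair from each component of $r$ that has one, and call the resulting matching $r_0$. Then

$$i(r_0)=i(r)+e(r),\qquad\text{where } e(r)=\sum_v\max(\deg_r v-1,0).$$

For $y\in B$, put $l_y=\deg_s y$ and $L_y=\sum_{(y,z)\in s}d(y,z)^p$.

For each $(x,y)\in r_0$ with $l_y\ge1$, we relate $x$ to a nonempty set of $s$-neighbours $z_j$ of $y$. This set is chosen by lemma 2, with $a=d(x,y)$, $b_j=d(y,z_j)$ and a function $\psi$ specified in each application. Note that $d(x,z_j)\le a+b_j$.

Call the result $t\subseteq A\times C$. It is a copy of a part of $s$, so it is a star forest. The pairs of $s$ that have no copy in $t$ are called *lost*, and $N$ denotes their number.

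**Theorem 3** *$d^*$ is a distance.*

PROOF: Symmetry and $d^*(A,A)=0$ are clear. A relation of cost 0 relates every point to an equal point, so $d^*(A,B)=0$ implies $A=B$.

For the triangle inequality we may assume $0<u\le v$, where $u=d^*(A,B)$ and $v=d^*(B,C)$. Put $\lambda=u/(u+v)$, and let $r$ and $s$ be optimal balanced star forests. Since $r$ is balanced, $e(r)\le2i(r)/Q(2)$. Hence

$$\kappa\, i(r_0)\le i(r).\tag{3}$$

Construct $t$, using at $y$ the constant function $\psi=Q(l_y)$. Let $i_A$ and $i_B$ count the points of $A$ and $B$ that $r_0$ leaves unmatched. An isolated point of $t$ is of one of four kinds:

- a point of $A$ unmatched by $r_0$;
- a point of $A$ matched to a point isolated in $s$;
- a point of $C$ isolated in $s$;
- a point of $C$ on a lost pair.

Therefore

$$i(t)\le i_A+i(s)+N.\tag{4}$$

The relation $t$ need not be balanced, but both of its sums in definition 3 are at most $i(s)$. As long as it is unbalanced, delete a pair from a star with at least two leaves. A deletion increases neither the two sums nor the length, and it creates exactly one isolated point. It is made only when fewer than $i(s)$ points are isolated. So we reach a balanced relation that still satisfies (4), and

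$$d^*(A,C)^p\le\operatorname{len}(t)+N+i_A+i(s).$$

We bound the contribution of each $y\in B$ to $\operatorname{len}(t)+N$. If $(x,y)\in r_0$, lemma 2 bounds it by

$$\mu\, d(x,y)^p+\nu L_y+(\nu-1)Q(l_y);$$

for $l_y=0$ it is zero. If $y$ is unmatched, the contribution is $l_y$, which lemma 1 bounds by $\mu\kappa+(\nu-1)Q(l_y)$. Lemma 1 also gives $i_A\le\mu\kappa\, i_A$.

We add these bounds and use $i_A+i_B=i(r_0)$, $\sum_yQ(l_y)\le i(s)$ and (3):

$$\begin{aligned}d^*(A,C)^p&\le\mu\big(\operatorname{len}(r_0)+\kappa\, i(r_0)\big)+\nu\big(\operatorname{len}(s)+i(s)\big)\\&\le\mu u^p+\nu v^p=(u+v)^p.\qquad\square\end{aligned}$$

**Corollary 1** *A star forest is admitted by some sound instance if and only if it is balanced. The distance $d^*$ is the least distance defined by a tidy sound instance. It satisfies $\kappa^{1/p}d^m\le d^*\le d^m$, and the constant $\kappa^{1/p}$ is optimal.*

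PROOF: The first two claims follow from theorems 2 and 3, since a tidy instance attains its minimum on a star forest. The lower bound follows from (3), and the upper bound holds because matchings are balanced.

For optimality, take $n$ two-leaf stars centred in $A$, $n$ such stars centred in $B$, and $\lceil nQ(2)\rceil$ single points. Put each component at one location, with distance $M$ between locations. Then $(d^*)^p=\lceil nQ(2)\rceil$ and $(d^m)^p=\lceil nQ(2)\rceil+2n$. Let $n\to\infty$. $\square$

**Example 1** *If $\#A=1$ and $\#B=n$, a star with $k$ leaves is balanced exactly when $k\le n^{1-1/p}$. This bound goes from one partner, as in the matching distance, to all $n$, as in the Hausdorff distance. For $p=2$ the constant of corollary 1 is $1/\sqrt2$.*

**Generalisation.** In $d^*$, a star is paid for by unrelated points elsewhere in the sets. One can instead charge the star itself.

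**Definition 4 (degree penalty)** *A degree penalty is a convex function $\varphi:\{0,1,2,\dots\}\to[0,\infty)$ with $\varphi(0)=1$ and $\varphi(1)=0$. It defines*

$$d_\varphi(A,B)^p=\min_{r\subseteq A\times B}\Big(\operatorname{len}(r)+\sum_v\varphi(\deg_r v)\Big).$$

The choice $\varphi(k)=|k-1|$ gives $d^m$. For $k\ge2$ we put $\varepsilon_k=1-\varphi(k)+\varphi(k-1)$. This is the penalty saved by attaching a $k$-th leaf to a star. The sequence $\varepsilon_k$ is nonincreasing and at most 1.

**Theorem 4** *$d_\varphi$ is a distance for every ground distance bounded by $M$ if and only if*

$$Q(k)\,\varepsilon_k\le\varphi(k)\qquad\text{for all }k\ge2.\tag{5}$$

PROOF: For necessity we may assume $\varepsilon_k>0$. Let $B$ consist of $k$ points at the origin of $[0,1]$. For $0<h^p<\varepsilon_k$ it is optimal to relate the point $h$ to all of them, so

$$d_\varphi(\{h\},B)^p=kh^p+\varphi(k).$$

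By the triangle inequality, $d_\varphi(\{h\},B)$ has derivative at most 1 in $h$. This means $k^qh^p\le kh^p+\varphi(k)$. Letting $h^p\to\varepsilon_k$ gives (5).

Now assume (5). As before, only the triangle inequality needs proof. We first derive two estimates.

The case $k=2$ of (5) gives $\varphi(2)\ge Q(2)/(1+Q(2))\ge\kappa$. By convexity, $\varphi(k)\ge\kappa(k-1)$. So every star forest $r$ satisfies

$$\kappa\, i(r_0)\le\sum_v\varphi(\deg_r v).\tag{6}$$

The second estimate is

$$l\le\mu\kappa+\nu\varphi(l)\qquad(l\ge0).\tag{7}$$

For $l\le1$ it follows from lemma 1. Let $l\ge2$. If $\nu(\varphi(l)-\varphi(l-1))\ge1$, it follows from the case $l-1$. Otherwise $\nu\varepsilon_l>\nu-1$. Then (5) gives $\nu\varphi(l)\ge(\nu-1)Q(l)$, and lemma 1 applies again.

Define $u$, $v$ and $\lambda$ as in theorem 3, now for $d_\varphi$. Removing redundant pairs never increases the cost, so there are optimal star forests $r$ and $s$. Construct $t$ with $\psi=\varphi$. Since $\varphi$ is nondecreasing from 1 onwards,

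$$\sum_{z\in C}\varphi(\deg_t z)\le\sum_{z\in C}\varphi(\deg_s z)+N .$$

It remains to bound $\operatorname{len}(t)+N+\sum_{x\in A}\varphi(\deg_t x)$.

- A pair $(x,y)\in r_0$ contributes at most $\mu\, d(x,y)^p+\nu(L_y+\varphi(l_y))$. This is lemma 2 if $l_y\ge1$, and it is immediate if $l_y=0$.
- An unmatched $y\in B$ contributes $l_y\le\mu\kappa+\nu\varphi(l_y)$, by (7).
- An unmatched $x\in A$ contributes $1\le\mu\kappa$.

Adding these bounds and using (6), we get

$$d_\varphi(A,C)^p\le\mu\big(\operatorname{len}(r_0)+\kappa\, i(r_0)\big)+\nu v^p\le\mu u^p+\nu v^p=(u+v)^p.\qquad\square$$

**Corollary 2** *Among the degree penalties that satisfy (5) there is a least one. It is given by*

$$\varphi^*(k)=\frac{Q(k)}{1+Q(k)}\big(1+\varphi^*(k-1)\big)\qquad(k\ge2).$$

PROOF: Condition (5) is this recurrence with $\ge$ in place of equality. So $\varphi\ge\varphi^*$ by induction, and we only have to show that $\varphi^*$ is convex.

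For $\varphi^*$ we have $\varphi^*(k)=Q(k)\varepsilon_k$. Hence $(1+Q(k))\varepsilon_k=1+Q(k-1)\varepsilon_{k-1}$ for $k\ge3$. So $\varepsilon_k$ is a weighted mean of $\varepsilon_{k-1}$ and $\delta_k=1/(1+Q(k)-Q(k-1))$. We have $\varepsilon_2=\delta_2$, and $\delta_k$ decreases. Induction gives $\delta_k\le\varepsilon_k\le\varepsilon_{k-1}$. $\square$

**Example 2** *For $p=2$, the values of $\varphi^*$ at $2,3,4$ are $2/3$, $10/7$ and $204/91$. Let $A=\{0\}$, $B=\{-h,h\}$ and $C=\{h,1\}$, with $0<h<1/3$. The matching distance puts both $B$ and $C$ at squared distance $1+h^2$ from $A$. Under $d_{\varphi^*}$, the value for $C$ is unchanged, while that for $B$ drops to $2/3+2h^2$. No price below $2/3$ for splitting a point in two is compatible with the triangle inequality.*

**Theorem 5** *Given the values $d(x,y)^p$ and $\varphi(k)$, one can compute $d_\varphi(A,B)^p$ in polynomial time.*

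PROOF: We adapt the network of [11], using the standard encoding of convex costs [1, ch. 14].

Join the source to each $x\in A$ by parallel edges of capacity 1 and weights $\varphi(k)-\varphi(k-1)$, for $1\le k\le\#B$. Join each $y\in B$ to the sink in the same way, for $1\le k\le\#A$. Join $x$ to $y$ by an edge of capacity 1 and weight $d(x,y)^p$. Add an uncapacitated edge of weight 0 from source to sink, and require a flow of value $\#A\cdot\#B$.

The network is acyclic, and an integral flow of least weight can be found in polynomial time [1]. The edges it uses between $A$ and $B$ form a relation, and every relation arises from some flow. By convexity, a point of degree $k$ contributes $\varphi(k)-1$ in an optimal flow. So the least weight is $d_\varphi(A,B)^p-\#A-\#B$. $\square$

# 5 Distances between sets of atoms

We return to the units of [11], with $p=1$, $M=1$ and penalty $1/2$. The ground distance is the distance $d_{nc}$ of [9], as extended to variables in [11]. We need the following properties.

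- A variable is at distance 1 from every other term.
- Expressions with different top symbols are at distance 1.
- Expressions with the same top symbol are at distance $\sum_jw_jd_{nc}(s_j,t_j)$, where $s_j,t_j$ are their arguments. The weights $w_j$ are positive, depend on the symbol, and have sum at most $1/2$.

We assume a binary predicate $P$, with weights $w_1,w_2$, and infinitely many variables and constants.

**Sets.** Let $\Theta$ be a set of substitutions with finite nonnegative costs, containing the empty substitution at cost 0. The third level of the framework is

$$D(A,B)=\inf\{d^m(X,Y)+\operatorname{cost}(\sigma)+\operatorname{cost}(\tau):\ \sigma,\tau\in\Theta,\ X\sigma=A,\ Y\tau=B\}.$$

Renamings at cost 0 are offered in [11] as one possible choice. No other kind of substitution can be used.

**Theorem 6** *If $D$ satisfies the triangle inequality, then every element of $\Theta$ is a renaming.*

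PROOF: Let $\theta\in\Theta$, and let $z_1,z_2,\dots$ be distinct variables fixed by $\theta$. Note that $D(A,A\theta)\le\operatorname{cost}(\theta)$ for every $A$.

Suppose that $t\theta=t'\theta$ for two different terms, and let $C=\{P(t,z_j),P(t',z_j):j\le n\}$. Every set that has $C$ as an instance contains at least $2n$ atoms, while $C\theta$ has $n$. So

$$n\le D(\emptyset,C)\le D(\emptyset,C\theta)+D(C\theta,C)\le n/2+\operatorname{cost}(\theta),$$

which fails for large $n$. Hence all elements of $\Theta$ are injective on terms.

If $\theta$ maps variables to variables, then it permutes its finite domain and is a renaming. Otherwise there is a variable $x$ for which $u=x\theta$ is not a variable. Put

$$A=\{P(x,z_j):j\le2n\},\qquad C=\{P(x,z_j):j\le n\}\cup\{P(u,z_j):n<j\le2n\}.$$

The terms $u$ and $u\theta$ have the same top symbol, so $d^m(A\theta,C\theta)\le nw_1/2$.

Now let $X\sigma=A$ and $Y\tau=C$ with $\sigma,\tau\in\Theta$. By injectivity, all atoms of $X$ have the same first argument, and it is a variable. The first arguments in $Y$ take two values, $n$ times each. So at least $n$ atoms of $Y$ are at distance at least $w_1$ from every atom of $X$. As $w_1\le1/2$, we get $d^m(X,Y)\ge nw_1$.

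The triangle inequality along $A,A\theta,C\theta,C$ gives $nw_1\le nw_1/2+2\operatorname{cost}(\theta)$. This again fails for large $n$. $\square$

**Multisets.** The first half of this proof uses the fact that atoms merge under a substitution. That does not happen in multisets, on which $d^m$ is still a distance. One may then hope to charge for identifying variables, for example one unit per binding.

**Definition 5 (identification, price)** *An identification $\sigma:X\to A$ between multisets maps the variables of $X$ to variables in such a way that $X\sigma=A$. Its fibres are the maximal sets of variables with a common image. A price $c(\sigma)\in[0,\infty]$ depends only on the multiset of sizes of the fibres with at least two elements. It is 0 if there are none, and it does not decrease when a fibre is added or enlarged. We put*

$$D_c(A,B)=\inf\{d^m(X,Y)+c(\sigma)+c(\tau):\ \sigma:X\to A,\ \tau:Y\to B\}.$$

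Monotonicity reflects the fact that a substitution may also bind variables that do not occur in $X$. The value $\infty$ marks a forbidden identification.

**Theorem 7** *$D_c$ satisfies the triangle inequality if and only if $c(\sigma)=g(k)$, where $k$ is the size of the largest fibre (1 if there are no variables), and $g$ is nondecreasing with $g(1)=0$ and $g(kl)\le g(k)+g(l)$.*

PROOF: Assume the triangle inequality. Let $I$ be a finite set, and take distinct constants $a_j$ for $j\in I$. For a map $f$ from $I$ to variables, let $[f]$ consist of $n$ copies of each atom $P(f(j),a_j)$. Given $f$ and $f'$, regard the pairs $(f(j),f'(j))$ as new variables, with projections $\pi$ and $\pi'$. We claim that

$$\lim_{n\to\infty}D_c([f],[f'])=c(\pi)+c(\pi').\tag{8}$$

The upper bound follows by taking $X=Y=[(f,f')]$.

For the lower bound, let $\sigma:X\to[f]$ and $\tau:Y\to[f']$, with $d^m(X,Y)<n\min(w_1,w_2)$. For each $j$, an optimal matching then pairs some atom $P(v_j,a_j)$ with an identical atom. We have $(v_j\sigma,v_j\tau)=(f(j),f'(j))$, so different pairs come from different variables. Monotonicity gives $c(\sigma)\ge c(\pi)$ and $c(\tau)\ge c(\pi')$. This proves (8). Its right side therefore satisfies the triangle inequality.

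Let $c_l(k)$ be the price of $l$ fibres of size $k$, and put $g(k)=c_1(k)$. If $g(2)=\infty$, only renamings are allowed and the conclusion holds. Otherwise, pass from an injective map on $k$ indices to a constant map by merging two values at a time. This gives $g(k)\le(k-1)g(2)<\infty$.

Now let $I$ be a grid with $k$ rows and $l$ columns. Going from the row map to the column map through a constant map gives

$$c_k(l)+c_l(k)\le g(k)+g(l).$$

Since $c_k(l)\ge g(l)$ and $c_l(k)\ge g(k)$, we get $c_l(k)=g(k)$ for all $l$. By monotonicity, $c$ depends only on the largest fibre. Going from an injective map to a constant map through the row map now gives $g(kl)\le g(l)+g(k)$.

Conversely, let $c$ have the stated form. Consider identifications

$$X\to A,\qquad Y\to B,\qquad Y'\to B,\qquad X'\to C,$$

with largest fibres $j,k,k',j'$ respectively. Align the atoms of $Y$ and $Y'$ with those of $B$. Let $Z$ be $B$ with each variable occurrence replaced by the pair of variables found there in $Y$ and $Y'$. The projection $Z\to Y$ has fibres of size at most $k'$, and $Z\to Y'$ has fibres of size at most $k$.

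We lift $X$ along $Z\to Y$, using an optimal matching between $X$ and $Y$. If an occurrence of a variable $v$ in $X$ faces the same variable at the same position of the matched atom, replace it by the corresponding variable of $Z$. Replace all other occurrences of $v$ by one fixed preimage of $v$, or by a fresh variable if $v$ does not occur in $Y$.

The result $\tilde X$ maps onto $X$ with fibres of size at most $k'$. All agreements between matched atoms are kept, so $d^m(\tilde X,Z)\le d^m(X,Y)$. Lift $X'$ to $\tilde X'$ in the same way. Then

$$\begin{aligned}D_c(A,C)&\le d^m(\tilde X,\tilde X')+g(jk')+g(j'k)\\&\le\big(d^m(X,Y)+g(j)+g(k)\big)+\big(d^m(Y',X')+g(k')+g(j')\big).\end{aligned}$$

Taking infima gives the triangle inequality. $\square$

**Example 3** *Charging one unit per binding violates the triangle inequality. The price $g(k)=\log k$ gives a distance between multisets of atoms up to renaming. It is a worst-case counterpart of the variation of information between partitions [7].*

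If any identification beyond a renaming is allowed, theorem 7 gives $g(k)\le g(2)\lceil\log_2k\rceil$. Consider two multisets that differ only in their variables, with each variable occurring at most $k$ times. Both are images of the multiset in which all occurrences are distinct. Their distance is therefore at most $2g(2)\lceil\log_2k\rceil$, however many atoms they contain.

# 6 Discussion

In the Manhattan scheme on sets of atoms, the two kinds of correspondence used in [11], matchings and renamings, are forced by the triangle inequality. There is more room in two directions. With an exponent $p>1$, many-to-one relations become possible, up to the exact limits of corollary 1 and theorem 4. With multisets, variables can be identified, but such a distance retains little information about how they are shared.

The distances $d^*$ and $d_\varphi$ depend only on ground distances. They inherit invariance under renaming from the distance between atoms, so they can replace $d^m$ in [11, theorem 9].

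Three questions remain. For $p>1$ we determined the usable star forests and the least tidy distance, but not every sound instance. In particular, we do not know whether an instance that insists on redundant pairs can go below $d^*$. We also have no polynomial algorithm for $d^*$, in contrast with $d_\varphi$. Finally, we have not tested whether $d_{\varphi^*}$ improves clustering or instance based learning on real data.

# References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows*. Prentice Hall, 1993.

[2] C. Bădică and A. Bădică. On the triangle inequality for the Jaccard distance in arbitrary lattices. arXiv:2608.18194, 2026.

[3] T. Eiter and H. Mannila. Distance measures for point sets and their computation. *Acta Informatica*, 34:109–133, 1997.

[4] A. Hutchinson. Metrics on terms and clauses. In *Proceedings of the 9th European Conference on Machine Learning*, pages 138–145. Springer, 1997.

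[5] D. Lemire. Faster retrieval with a two-pass dynamic-time-warping lower bound. *Pattern Recognition*, 42:2169–2180, 2009.

[6] M. Liero, A. Mielke, and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Inventiones Mathematicae*, 211:969–1117, 2018.

[7] M. Meilă. Comparing clusterings: an information based distance. *Journal of Multivariate Analysis*, 98:873–895, 2007.

[8] R. Müller, D. Schuhmacher, and J. Mateu. Metrics and barycenters for point pattern data. *Statistics and Computing*, 30:953–972, 2020.

[9] S.-H. Nienhuys-Cheng. Distance between Herbrand interpretations: a measure for approximations to a target concept. In *Proceedings of the 7th International Workshop on Inductive Logic Programming*. Springer, 1997.

[10] A. S. Rahmathullah, Á. F. García-Fernández, and L. Svensson. Generalized optimal sub-pattern assignment metric. In *Proceedings of the 20th International Conference on Information Fusion*, 2017.

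[11] J. Ramon and M. Bruynooghe. A framework for defining distances between first-order logic objects. Report CW 263, Department of Computer Science, Katholieke Universiteit Leuven, 1998.

[12] J. Ramon and M. Bruynooghe. A polynomial time computable metric between point sets. *Acta Informatica*, 37:765–780, 2001.

[13] D. Schuhmacher, B.-T. Vo, and B.-N. Vo. A consistent metric for performance evaluation of multi-object filters. *IEEE Transactions on Signal Processing*, 56:3447–3457, 2008.

[14] A. Stefan, V. Athitsos, and G. Das. The move-split-merge metric for time series. *IEEE Transactions on Knowledge and Data Engineering*, 25:1425–1438, 2013.

[15] R. A. Wagner and M. J. Fischer. The string-to-string correction problem. *Journal of the ACM*, 21:168–173, 1974.
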